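# Subset Selection in Single Index Models at the Optimal Signal Strength, With and Without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse single index model, the response depends on $s$ of $p$ predictors through an unknown link. Tang et al. (2023) select these predictors from $n$ observations in polynomial time. They assume a linearity condition, a near-isometry condition, $s^2\log p=o(n)$, and a minimum signal of order at least $(\log p/n)^{1/4}$. We show that a minimum signal of order $\sqrt{\log p/n}$ suffices for subgaussian predictors that satisfy the linearity condition and have any bounded sparse condition number. This order is optimal, and no separate restriction on $s$ is needed. We then remove the linearity condition. For monotone links of smoothness $\alpha$, a second polynomial-time algorithm recovers the support from signals of order $\sqrt{\log p/n}+n^{\varepsilon}(s\log p/n)^{\alpha/2}$, for any fixed $\varepsilon>0$. If the continuous learning-with-errors problem is hard, the exponent of the second term cannot be improved in polynomial time.

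## 1 Introduction

A single index model (SIM) relates a response $Y\in\mathbb R$ to predictors $X\in\mathbb R^p$ by
$$Y=g(b^\top X,e).\tag{1}$$
The link $g$ is unknown, the error $e$ is independent of $X$, and the index $b$ is a unit vector with support $S$ of size $s$. Subset selection asks for $S$, given $n$ independent observations $(x_i,y_i)$. Its difficulty is governed by $b_{\min}=\min_{j\in S}|b_j|$. In linear models, signals of order $\sqrt{\log p/n}$ are necessary (Wainwright, 2009), and efficient algorithms attain this order (Zhang, 2011; Ndaoud and Tsybakov, 2020; Zhang et al., 2025).

Most guarantees for (1) rest on the *linearity condition*, which makes the linear regression of the ranks of $Y$ on $X$ equal to a multiple $\kappa b$ of the index. Wang and Zhu (2015) and Rejchel and Bogdan (2020) apply the Lasso to this regression. The latter need $n$ of order at least $s^2\log p$, together with a cone invertibility condition. Neykov, Liu and Cai (2016) reach $n$ of order $s\log p$ for Gaussian predictors under an irrepresentable condition.

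Tang et al. (2023) instead apply the splicing method of Zhu et al. (2020). Their main theorems give selection consistency in polynomial time when the sparse submatrices of the covariance are close to the identity, $s^2\log p=o(n)$, and
$$\kappa^2b_{\min}^2\ \ge\ C\Big(\sqrt{\frac{\log p}{n}}+\frac{s\log p\,\log\log n}{n}\Big).\tag{2}$$
They leave the weakening of the assumptions on the predictors as an open direction.

Much less is known without the linearity condition. Estimators such as that of Radchenko (2015) solve nonconvex problems. For monotone links, Dai et al. (2021) analyze a sparse version of the Isotron of Kalai and Sastry (2009). Its $\ell_2$ error is of order $\sqrt s\log(np)/n^{1/3}$, so their bound gives exact selection only for signals of that size.

We prove three results.

1. Under the linearity condition, $|\kappa|b_{\min}\ge C\sqrt{\log p/n}$ suffices for every link and every sparsity, without near isometry (Theorem 1).
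2. Without it, the same signal order suffices for monotone links of smoothness $\alpha$ when $s\log p\le n^{1-1/\alpha-\varepsilon}$. For larger $s$, a term close to $(s\log p/n)^{\alpha/2}$ appears (Theorem 2).
3. Under a standard cryptographic hypothesis, polynomial-time algorithms cannot avoid this term (Theorem 3).

Section 2 describes the setting, Section 3 the algorithms, and Section 4 the theory. Section 5 concludes. The proofs are in the Appendix.

## 2 Notation and Settings

### 2.1 Notations

We take $p\ge n$ and put
$$\lambda_0=\sqrt{\log p/n},\qquad T=b^\top X,\qquad \Sigma=\mathbb E XX^\top .$$
Let $F(y)=\mathbb P(Y<y)$. The *rank link* is $m(t)=\mathbb E F(g(t,e))$, so that $\mathbb E\{F(Y)\mid X\}=m(T)$.

The Euclidean norm is $\|\cdot\|$ and the subgaussian norm is $\|\cdot\|_{\psi_2}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $v_A$ for the restriction of $v$ to $A$, padded with zeros when needed, and $\|v\|_{(k)}=\max_{|A|\le k}\|v_A\|$. For $r\in\mathbb R^N$, let $\|r\|_N=\|r\|/\sqrt N$. Unless stated otherwise, positive constants $c,C$ depend only on the fixed parameters $B\ge1$, $\alpha$ and $\varepsilon$ introduced below.

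### 2.2 Identification of Index Direction

We consider two ways of identifying $b$. The first is the linearity condition.

**(A1)** $\mathbb EX=0$, and $\mathbb E(X\mid T)$ is linear in $T$.

Under (A1), conditioning on $T$ gives, for every bounded $\varphi$,
$$\mathbb E\{X\varphi(Y)\}=\kappa_\varphi\Sigma b,\qquad \kappa_\varphi=\mathbb E\{T\varphi(Y)\}/\mathbb ET^2\tag{3}$$
(Li and Duan, 1989). We write $\kappa=\kappa_F$.

Tang et al. state linearity for $X_S$ only, but that version does not identify $S$. Let $(X_1,X_2)=\sigma(R_1,R_2)$, where $\sigma$ is a random sign and $(R_1,R_2)$ is an independent random ordering of $a$ and $\sqrt{2-a^2}$. For small $a>0$ the two predictors are almost uncorrelated. Yet $Y=\sigma+e$ equals both $\operatorname{sign}(X_1)+e$ and $\operatorname{sign}(X_2)+e$. We therefore impose linearity on the whole vector, as Rejchel and Bogdan do.

The second way uses no symmetry of $X$. Fix an integer $\alpha\ge2$.

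**(A2)** For all orthonormal $n$-sparse vectors $u,v$, both $u^\top X$ and $(u^\top X,v^\top X)$ have densities bounded by $B$.

**(A3)** The rank link $m$ is nondecreasing, $\|m^{(j)}\|_\infty\le B$ for $1\le j\le\alpha$, and $\mathbb E\,m'(T)\ge1/B$.

Condition (A2) holds for any random vector plus independent $N(0,cI)$ noise. It thus allows skewness, mixtures and nonlinear dependence among the predictors.

The monotonicity and smoothness in (A3) hold whenever $Y$ is a nondecreasing function of $T+e$ and $e$ is normal, logistic or Cauchy. That function may be discontinuous, so binary, ordinal and censored responses are included. For centered Gaussian $X$, $\mathbb E\,m'(T)=\kappa$.

**Proposition 1.** *Assume (A2) and (A3). Let $u$ be a unit vector with $|\operatorname{supp}(u)\cup S|\le n$, and suppose that $U=u^\top X$ has $\mathbb EU^2\le B^2$. There is $c>0$, depending only on $B$, such that for every measurable $\varphi$:*

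(i) $\mathbb E\{m(T)-\varphi(U)\}^2\ge c\{1-(u^\top b)^2\}$;

(ii) $\mathbb P\{m'(T)\ge c,\ |v^\top X-\varphi(U)|\ge c\}\ge c$ *for every $n$-sparse unit vector $v\perp u$.*

## 3 Methodology

The first quarter of the sample is used only to form the empirical version $\hat F$ of $F$. Every other response is replaced by its normalized rank $z_i=\hat F(y_i)$. Batch sizes are rounded down, and a step that is undefined, for example because a matrix is singular, returns zero.

Both of our methods call one subroutine, which searches for a sparse minimizer of $\beta^\top H\beta-2q^\top\beta$. For an active set $A$, let $\beta(A)=H_{AA}^{-1}q_A$, and let $L(A)$ be the loss at $\beta(A)$. As in splicing, the *backward importance* of $j\in A$ is $H_{jj}\beta_j(A)^2$. The *forward importance* of $j\notin A$ is $\{q-H\beta(A)\}_j^2/H_{jj}$.

**Algorithm 1: Step$(H,q,\lambda)$.**

1. Set $A=\emptyset$. Let $\tau$ be the smallest of $\lambda,2\lambda,4\lambda,\dots$ with $\tau^2\ge\max_jq_j^2/H_{jj}$.
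2. While some $j\notin A$ has forward importance above $3\tau^2$, or some $j\in A$ has backward importance below $\tau^2$, add or delete one such $j$ and refit.
3. If $\tau=\lambda$, return $\beta(A)$. Otherwise halve $\tau$ and go to 2.

Under (A1), the regression of $z$ on $X$ is a misspecified linear model. Least squares in such a model can have bias of order $s/n$ in a single coordinate (Chang, Kuchibhotla and Rinaldo, 2023), which exceeds $\lambda_0$ for large $s$. The next algorithm avoids this bias by passing each increment of the estimate through a fresh Gram matrix.

**Algorithm 2: selection under the linearity condition.**

1. On the middle half of the sample, let $H$ be the mean of $x_ix_i^\top$ and $q^1$ the mean of $x_iz_i$. Set $\beta^0=0$ and $J=\lceil\log n\rceil$.
2. From the last quarter, take disjoint batches of sizes $N_t=\lfloor(n/8)(2^{-t}+J^{-1})\rfloor$, $1\le t\le J$. Let $H_t$ be the mean of $x_ix_i^\top$ on batch $t$.
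3. For $t=1,\dots,J$, set
$$\beta^t=\operatorname{Step}(H,q^t,\lambda),\qquad q^{t+1}=q^t+(H-H_t)(\beta^t-\beta^{t-1}).$$
4. Return $\hat S=\operatorname{supp}(\beta^J)$.

Without (A1) we also estimate the link. We first find a pilot direction $u$. We then expand the link around $u^\top X$ and estimate each factor of the expansion from separate data. Put
$$d=\alpha-1,\quad \vartheta=n^{-\varepsilon/(30\alpha)},\quad h=\vartheta\lambda^{1/\alpha},\quad \rho=\vartheta h,\quad k=\lfloor(\vartheta\rho/\lambda_0)^2\rfloor,\quad t_*=2+\lceil30\alpha/\varepsilon\rceil .$$
Let $\Psi_k$ keep the $k$ entries of largest magnitude and set the others to zero.

**Algorithm 3: selection without the linearity condition.**

1. *Pilot.* Cut the middle half of the sample into $\lceil\log^3n\rceil$ pairs of equal batches, and start from $u=0$. For each pair, do the following.
   - Partition $\mathbb R$ into intervals of length $n^{-1/3}$. On each interval, let $\hat m$ be the mean of the first-batch $z_i$ whose $u^\top x_i$ lies in it, or zero if there are none.
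   - Let $\hat G$ be the second-batch mean of $x_i\{z_i-\hat m(u^\top x_i)\}$.
   - Replace $u$ by $\Psi_k\{u+(I-uu^\top)\hat G/\log n\}$, scaled to unit length.

2. *Link space.* Cut the last quarter into $\alpha^{t_*}+2$ batches of equal size $N$. For any batch, write $\mathbf X$ for its design matrix, $U_i=u^\top x_i$, and $f(U)=(f(U_i))_{i\le N}$.
   - Retain the bins $[jh,(j+1)h)\subset[-\log n,\log n]$ that contain at least $Nh/\log^2n$ of the $U_i$ from the first batch. Let $\Omega$ be their union.
   - Let $\mathcal F$ be the space of functions that vanish off $\Omega$ and are polynomials of degree at most $d$ on each retained bin. Derivatives are taken within bins.
   - On a given batch, let $\Pi r$ be the $f\in\mathcal F$ minimizing $\|r-f(U)\|$. Compute $f_0=\Pi z$ on the second batch.

3. *Refinement.* Refine$(0)$ returns $(f_0,u)$. For $t\ge1$, Refine$(t)$ makes $\alpha$ calls to Refine$(t-1)$ on disjoint batches. It keeps the function $f$ from call $0$ and the vectors $\beta^1,\dots,\beta^d$ from calls $1,\dots,d$. On one further batch it forms $r=z-Q(f;\beta^1,\dots,\beta^d)$, where
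$$Q_i(f;\beta^1,\dots,\beta^d)=\sum_{j=1}^d\frac{f^{(j)}(U_i)}{j!}\prod_{l=1}^jx_i^\top(\beta^l-u).$$
Let $\tilde{\mathbf X}$ have rows $f_0'(U_i)x_i^\top$, let $P$ be the orthogonal projector onto $\{\varphi(U):\varphi\in\mathcal F\}$, and put
$$W=\frac{(I-P)\tilde{\mathbf X}}{\sqrt N},\qquad H=W^\top W+uu^\top,\qquad q=\frac{W^\top(r+\tilde{\mathbf X}\beta^1)}{\sqrt N}+u.$$
Refine$(t)$ returns $\hat f=\Pi r$ and $\hat\beta=\operatorname{Step}(H,q,\lambda)$.

4. Return the support $\hat S$ of the vector produced by Refine$(t_*)$.

**Remark 1.** Several ingredients come from earlier work. Algorithm 1 is a forward–backward method in the spirit of Zhang (2011). The update of $q^t$ adapts the recursive gradient estimator of Nguyen et al. (2017). The pilot is the iteration of Dai et al. (2021), with bin averages and fresh batches in place of isotonic regression. Inserting independent estimates into the factors of a Taylor expansion follows Koltchinskii and Li (2023), who obtain rates of the same form for smooth functionals. The task here is to make these corrections work together with an unknown support and an unknown link.

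## 4 Theory

We use two conditions on the predictors. Each is said to hold *with order* $k$ if it holds for all $k$-sparse unit vectors $v$.

**(C1)** $\|v^\top X\|_{\psi_2}\le B$.

This restricts the tails of the predictors only. The response needs no moments.

**(C2)** $v^\top\Sigma v\ge1/B$.

Since $B$ is arbitrary, any bounded sparse condition number is allowed.

Our first theorem concerns the setting of Tang et al.

**Theorem 1.** *There are constants $C_0,C_1,C_2,n_0$, depending only on $B$, with the following property. Let $n\ge n_0$. Assume (A1), and assume (C1) and (C2) with order $C_2s$. If*
$$\lambda\ge C_0\sqrt{\log p/n}\qquad\text{and}\qquad|\kappa|\,b_{\min}\ge C_1\lambda,$$
*then, with probability at least $1-p^{-1}-e^{-\sqrt n}$, Algorithm 2 returns $\hat S=S$ after $O(nps\log^2n)$ arithmetic operations.*

**Remark 2.** Theorem 1 removes the near-isometry and sparsity conditions of Tang et al., and it replaces the right side of (2) by $C\log p/n$. For coefficients of equal magnitude and fixed $\kappa$, the required sample size falls from order $s^2\log p$ to order $s\log p$. The algorithm needs no bound on $s$. The choice $\lambda^2=\log p\log\log n/n$ also avoids knowledge of $B$, at the cost of a factor $\sqrt{\log\log n}$ in the signal.

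Two technical assumptions differ from theirs. Our eigenvalue condition has order $C_2s$, whereas theirs has order twice the largest model size searched. Also, they ask the irrelevant predictors to be subgaussian only one at a time. For elliptical predictors with bounded sparse eigenvalues, that is equivalent to (C1).

**Remark 3.** The signal condition is optimal up to a constant, by the usual Fano argument (Wainwright, 2009). Let $X$ and $e$ be standard normal and $Y=tT+e$ with $0<t\le1$, so that $\kappa\asymp t$. For $2\le s\le p/2$, give $b$ equal entries on $\{1,\dots,s-1\}$ and one more entry $b_{\min}=\min\{\lambda_0/(2t),s^{-1/2}\}$ at an unknown position. Two such models have Kullback–Leibler divergence $nt^2b_{\min}^2\le(\log p)/4$. For large $p$, every selector therefore errs with probability at least $1/2$ on one of them.

The next theorem dispenses with the linearity condition.

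**Theorem 2.** *Fix an integer $\alpha\ge2$ and $\varepsilon\in(0,1)$. There are constants $C_0,C_1,n_0$, depending only on $(\alpha,\varepsilon,B)$, with the following property. Let $n\ge n_0$. Assume (A2), (A3), and (C1) with order $n$. If*
$$\lambda\ge C_0\sqrt{\frac{\log p}{n}}+n^{\varepsilon}\Big(\frac{s\log p}{n}\Big)^{\alpha/2}\qquad\text{and}\qquad b_{\min}\ge C_1\lambda,$$
*then, with probability at least $1-n^{-1}$, Algorithm 3 returns $\hat S=S$ in time polynomial in $n$ and $p$.*

**Corollary 1.** *Under (A2), (A3), and (C1) with order $n$, if $s\log p\le n^{1-1/\alpha-\varepsilon}$, then the optimal condition $b_{\min}\ge C\sqrt{\log p/n}$ suffices for selection in polynomial time.*

To show that the second term in Theorem 2 is needed, we assume that continuous learning with errors is hard.

**(H)** For every integer $L\ge1$, no randomized polynomial-time algorithm solves the following problem with advantage $1/4$ for all large $D$. It receives $D^L$ independent pairs $(G,t)$ with $G\sim N(0,I_D)$. It must decide whether $t$ is uniform on $[0,1)$ and independent of $G$, or
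$$t=\sqrt D\,w^\top G+D^{-L}Z\pmod 1 .$$
Here $Z\sim N(0,1)$, and $w$ is a uniformly random unit vector shared by all pairs.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. As is customary, our reduction uses exact real arithmetic and Gaussian sampling.

**Theorem 3.** *Assume (H). Fix an integer $\alpha\ge2$, $\varsigma\in(0,1)$ and $\varepsilon>0$, and let $p=n$ and $s_n=\lfloor n^\varsigma\rfloor$. Let $B$ be a sufficiently large constant depending on $\alpha$. Consider the models that satisfy (A2), (A3), (C1) with order $n$, $|S|\le s_n+1$, and*
$$b_{\min}\ge\min\big\{n^{-\varepsilon}(s_n/n)^{\alpha/2},\ 1/(4\sqrt{s_n})\big\}.$$
*No polynomial-time algorithm recovers $S$ with probability at least $2/3$ in all these models for all large $n$.*

**Remark 4.** The second entry of the minimum only reflects the bound $b_{\min}\le s^{-1/2}$. For $p=n$, Theorems 2 and 3 match up to an arbitrarily small power of $n$. In particular, the exponent $1-1/\alpha$ in Corollary 1 is sharp under (H). Theorem 1 has no such term, so this is the price of dropping the linearity condition.

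## 5 Conclusion and Discussion

Under the linearity condition, selection in a SIM needs the same order of signal as in a linear model, at every sparsity. Without that condition, the same holds for smooth monotone links until $s$ is about $n^{1-1/\alpha}$. Under (H), it then fails for efficient algorithms.

Our results are theoretical. The number of batches in Algorithm 3 is constant but very large, and a practical version would have to reuse data. Three questions remain open: whether the factor $n^\varepsilon$ can be removed, whether (C1) can be relaxed to a moment condition, and what the threshold is without limits on computation.

## Appendix: Proofs

Throughout, $n$ is large. We use the Hoeffding, Bernstein and Chernoff inequalities, and the following consequence of a net argument (Vershynin, 2018, Chapter 4). Under (C1) with order $2j$, the Gram matrix $\hat\Sigma$ of $N\ge j\log p$ observations satisfies
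$$|v^\top(\hat\Sigma-\Sigma)v'|\le C\sqrt{j\log p/N}\quad\text{for all $j$-sparse unit }v,v'\tag{4}$$
with probability $1-O(p^{-4})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat F-F\|_\infty\le3\lambda_0$ with probability $1-O(p^{-4})$. We condition on such an $\hat F$. Unnamed constants never depend on $C_0$.

### A.1 Stability of Algorithm 1

**Lemma 1.** *Given $0<\mu\le M$, there are $c_*\le1\le C_*$ with the following property. Suppose that $\mu\|v\|^2\le v^\top Hv\le M\|v\|^2$ for all $K$-sparse $v$, and that $q=H\beta^\circ+\nu+\eta$, where*
$$\operatorname{supp}(\beta^\circ)=S,\quad\min_{j\in S}|\beta_j^\circ|\ge C_*\lambda,\quad\nu_S=0,\quad\|\nu\|_\infty\le c_*\lambda,\quad\|\eta\|_{(K)}\le\omega .$$
*If $K\ge C_*(s+\omega^2/\lambda^2)$, then Algorithm 1 visits only sets with $|A\cup S|\le K$ and makes at most $K$ moves at each level $\tau$. Its output satisfies $\|\hat\beta-\beta^\circ\|\le C_*\omega$. If also $\omega\le c_*\lambda$, then $\operatorname{supp}(\hat\beta)=S$.*

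*Proof.* Here $C$ depends only on $\mu$ and $M$. Take $c_*$ with $2c_*^2\le\mu$ and $c_*\sqrt M\le\mu/4$. Let $\sigma=s+\omega^2/\lambda^2$, and let $L^\circ$ be the loss at $\beta^\circ$. If $|A\cup S|\le K$ and $\Delta=\beta(A)-\beta^\circ$, then
$$L(A)-L^\circ=\Delta^\top H\Delta-2(\nu+\eta)^\top\Delta,\qquad|(\nu+\eta)^\top\Delta|\le(c_*\lambda\sqrt{|A|}+\omega)\|\Delta\|.$$
Minimizing over $\|\Delta\|$ gives
$$L(A)-L^\circ\ge-\lambda^2|A|-2\omega^2/\mu.\tag{5}$$

Suppose in addition that $A$ is *terminal* at level $\tau$, meaning that no move is available. Then $|\Delta_j|\ge\tau/\sqrt M$ on $A\setminus S$, so $|\nu^\top\Delta|\le c_*\sqrt M\|\Delta\|^2$. The vector $q-H\beta(A)=\nu+\eta-H\Delta$ vanishes on $A$, and its other entries are at most $\sqrt{3M}\,\tau$ in magnitude. Taking its inner product with $\Delta$ gives
$$\tfrac34\mu\|\Delta\|^2\le\omega\|\Delta\|+\sqrt{3M}\,\tau\|\Delta_{S\setminus A}\|_1.\tag{6}$$
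Hence $\|\Delta\|\le C\tau\sqrt\sigma$. It follows that $|A|\le C\sigma$ and $L(A)-L^\circ\le C\tau^2\sigma$.

At the next level $\tau'=\tau/2$, consider the quantity $L(A)-L^\circ+2\tau'^2|A|$. It starts below $C\tau'^2\sigma$ and falls by more than $\tau'^2$ with each move. By (5), it is at least $\tau'^2(|A|-C\sigma)$ as long as $|A\cup S|\le K$. So $|A|\le C\sigma$ persists, and for large $C_*$ the next move again has $|A\cup S|\le K$. There are at most $C\sigma\le K$ moves. The empty set is terminal at the first level, so induction covers all levels.

At the last level, $\tau=\lambda\le|\Delta_j|/C_*$ on $S\setminus A$. For large $C_*$, the last term of (6) is then at most $\mu\|\Delta\|^2/4$, and so $\|\Delta\|\le2\omega/\mu$. If $A\ne S$, then $\|\Delta\|\ge\lambda\min(1,M^{-1/2})$. This is impossible when $\omega\le c_*\lambda$ and $c_*$ is small. ∎

### A.2 Proof of Theorem 1

Take $c_*,C_*$ from Lemma 1 with $\mu=1/(2B)$ and $M=2B^2$. Put $K=\lceil2C_*s\rceil$, $C_1=C_*+1$ and $C_2=6C_*$. Since $|\kappa|\le\sqrt B$ and $b_{\min}\le s^{-1/2}$, the signal condition implies
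$$\sqrt s\,\lambda_0\le\sqrt B/C_0.\tag{7}$$
Let $\beta^\star=\kappa_{\hat F}b$. By (3), $\mathbb Eq^1=\Sigma\beta^\star$. Also $|\kappa_{\hat F}-\kappa|\le C\lambda_0$.

*A moving target.* Define
$$\bar q^t=q^t-(H-\Sigma)\beta^{t-1},\qquad\theta^t=\Sigma_{SS}^{-1}\bar q_S^t,\qquad\nu^t=\bar q^t-\Sigma\theta^t,\qquad v^t=\beta^t-\beta^{t-1}.$$
Then $\nu^t_S=0$, $\bar q^1=q^1$, and
$$\bar q^{t+1}=\bar q^t-(H_t-\Sigma)v^t,\qquad q^t=H\theta^t+\nu^t+(H-\Sigma)(\beta^{t-1}-\theta^t).\tag{8}$$

Let $\mathbf e_j$ be the coordinate vectors. Put $a_j=\Sigma_{SS}^{-1}\mathbf e_j$ for $j\in S$ and $a_j=\mathbf e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$ for $j\notin S$. These vectors are deterministic, $(s+1)$-sparse and of norm at most $C$. With $\|w\|_*=\max_j|a_j^\top w|$,
$$\max\{\|\theta^t-\beta^\star\|_\infty,\|\nu^t\|_\infty\}=\|\bar q^t-\Sigma\beta^\star\|_*.\tag{9}$$

*The good event.* For large $C_0$, the following hold together with probability at least $1-p^{-1}-e^{-\sqrt n}$.

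(a) $\|q^1-\Sigma\beta^\star\|_*\le C\lambda_0$.

(b) $\|(H-\Sigma)v\|_{(K)}\le C\sqrt s\,\lambda_0\|v\|$ for all $K$-sparse $v$.

(c) For each $t\le J$ for which $v^t$ is $2K$-sparse,
$$\|(H_t-\Sigma)v^t\|_*\le C2^t\lambda_0\|v^t\|,\qquad\|\theta^{t+1}-\theta^t\|\le\|v^t\|/9 .$$

Part (a) is a union bound over $p$ subgaussian means, and (b) is (4). For (c), note that $v^t$ is independent of $H_t$. The first bound follows from Bernstein's inequality, since $N_t\ge2^{-t}n/8$ and $\lambda_0\le1$. For the second, write $\theta^{t+1}-\theta^t=-\Sigma_{SS}^{-1}\{(H_t-\Sigma)v^t\}_S$. Bernstein's inequality on a $1/2$-net of the unit sphere of $\mathbb R^S$ bounds the failure probability by $2\cdot5^se^{-cN_t}$. By (7), $N_t\ge n/(10\log n)\ge C_0^2s/(10B)$, so this is at most $2e^{-cN_t/2}$.

By (b) and (7), $H$ satisfies the eigenvalue bounds of Lemma 1.

*Induction.* Let $\delta_t=\|\beta^{t-1}-\theta^t\|$. By (a), (7) and (9), $\delta_1\le C$. Suppose that, for all $l<t$,
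$$|\operatorname{supp}(\beta^l)\cup S|\le K,\qquad\|v^l\|\le\tfrac98\delta_l,\qquad\delta_{l+1}\le\delta_l/4.\tag{10}$$
Then (a), (c) and (8) give
$$\|\bar q^t-\Sigma\beta^\star\|_*\le C\lambda_0\Big(1+\sum_{l\ge1}2^l4^{-l}\Big)\le C\lambda_0,$$
with $C$ independent of $t$. For large $C_0$, (9) yields $\min_{j\in S}|\theta_j^t|\ge C_*\lambda$ and $\|\nu^t\|_\infty\le c_*\lambda$.

Apply Lemma 1 to the second identity in (8), with $\omega=C\sqrt s\,\lambda_0\delta_t$. For large $C_0$, we have $\omega^2/\lambda^2\le s$ and, by (7), $C_*\omega\le\delta_t/8$. Hence $\|\beta^t-\theta^t\|\le\delta_t/8$ and $\|v^t\|\le9\delta_t/8$. By (c), $\delta_{t+1}\le\delta_t/8+\delta_t/8$. This proves (10) for $l=t$.

At $t=J$, we have $\omega\le\delta_J\le C/n\le c_*\lambda$, so $\hat S=S$. Each of the $J$ calls has $\|q^t\|_\infty\le C$ and hence $O(\log n)$ levels. Each level has $O(s)$ moves, and a move costs $O(np)$ with rank-one updates. ∎

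### A.3 Proof of Proposition 1

By (A3), the event $\mathcal E=\{m'(T)\ge1/(2B)\}$ has probability at least $1/(2B^2)$. With $R=2B^2$, Chebyshev's inequality gives $\mathbb P(\mathcal E,|U|\le R)\ge1/(4B^2)$.

By (A2), $\mathbb P\{|U|\le R,\ |v^\top X-\varphi(U)|<t\}\le4BRt$. A small constant $t$ proves (ii).

For (i), we may assume $u\ne\pm b$. Write $T=U\cos\theta+V\sin\theta$, where $\sin\theta>0$ and $V=v^\top X$ for an $n$-sparse unit vector $v\perp u$. Since $m$ is monotone, the set $\{x:m(x)\in I,\ m'(x)\ge1/(2B)\}$ has Lebesgue measure at most $2B|I|$ for every interval $I$. Integrating the density of $(U,V)$ first in $V$ gives
$$\mathbb P\{\mathcal E,\ |U|\le R,\ |m(T)-\varphi(U)|<t\sin\theta\}\le8B^2Rt.$$
A small constant $t$ proves (i). ∎

### A.4 Preparations for Theorem 2

We write $x\lesssim y$ for $x\le(\log n)^Cy$. An event holds *with high probability* (whp) if it fails with probability $O(n^{-2})$. Only $O(\log^3n)$ such events are used. Put $K=\lfloor\rho^2/\lambda_0^2\rfloor$, so that $K\log p=o(n)$.

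Take $C_0,C_1\ge1$. The hypotheses give $\lambda\le1$, $\sqrt s\,\lambda_0\le\vartheta^{30}\lambda^{1/\alpha}$ and $\lambda_0\le\lambda^{2/\alpha}$. In particular, $\lambda^{1/\alpha}\ge n^{-1/4}$ and $\lambda_0\le\vartheta^{15}\lambda^{3/(2\alpha)}$. Since $\vartheta\ge n^{-1/60}$, we obtain
$$s\le\vartheta^2k,\qquad\max(\sqrt k\,\lambda_0,\ n^{-1/3})\le\vartheta\rho,\qquad\lambda_0/\sqrt h\le\rho,\qquad h^\alpha\le\vartheta^2\lambda\le\rho.\tag{11}$$

**Lemma 2.** *Whp, the pilot satisfies $\|u-b\|\le\rho$.*

*Proof.* Consider one round and condition on the past. Let $\delta=\|u-b\|$, $w=n^{-1/3}$, $\iota=1/\log n$ and $U=u^\top X$. Assume that either $u=0$, or $u$ is a $k$-sparse unit vector with $\delta\le\sqrt2$.

*The population direction.* Let $\bar m(U)$ be the conditional mean of $m(T)$ given the interval containing $U$, and let $G=\mathbb E[X\{m(T)-\bar m(U)\}]$. Since $m$ is Lipschitz, $\mathbb E\{m(T)-\bar m(U)\}^2\le C(\delta+w)^2$. Moreover, $U$ varies by at most $w$ within an interval. Hence
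$$\|G\|_{(3k)}\le C(\delta+w),\qquad|u^\top G|\le Cw(\delta+w).$$
Monotonicity gives $(x-x')\{m(x)-m(x')\}\ge\{m(x)-m(x')\}^2/B$. Apply this to two copies of $T$ that are independent given the interval. Together with Proposition 1(i), it yields
$$b^\top G\ge B^{-1}\mathbb E\{m(T)-\bar m(U)\}^2\ge c\delta^2 .$$
For unit $u$ we used $1-(u^\top b)^2\ge\delta^2/2$. For $u=0$, apply the proposition with a constant $\varphi$ and a coordinate vector outside $S$.

*Sampling error.* There are $\lesssim1/w$ intervals that meet $[-\log n,\log n]$, and the others have total probability below $1/n$. Let $N'$ be the batch size. An interval of probability below $\log^2n/N'$ contributes at most that amount to $\mathbb E\{\hat m(U)-\bar m(U)\}^2$, where the expectation is over $U$. By the Chernoff and Hoeffding inequalities, whp each remaining interval contributes at most $C\log^2n/N'$ plus $C\lambda_0^2$ times its probability. Thus $\mathbb E\{\hat m(U)-\bar m(U)\}^2\lesssim n^{-2/3}+\lambda_0^2$.

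Whp every coordinate of $\hat G$ is within $C\sqrt{\log p/N'}$ of its conditional mean. Therefore (11) gives $\|\hat G-G\|_{(3k)}\lesssim\vartheta\rho$. Since $|u^\top G|\le Cw$, the same bound holds with $(I-uu^\top)\hat G$ in place of $\hat G$.

*Contraction.* Let $a=u+\iota(I-uu^\top)\hat G$. Let $A_0$ be the set kept by $\Psi_k$, and put $A=A_0\cup S\cup\operatorname{supp}(u)$. The bounds on $G$ give
$$\|u-b+\iota G_A\|^2\le\delta^2-2c\iota\delta^2+C\iota w(\delta+w)+C\iota^2(\delta+w)^2\le(1-c\iota)\delta^2+Cw^2 .$$
Next, $\Psi_k(a)-b=(a-b)_{A_0\cup S}-a_{S\setminus A_0}$, and
$$\|a_{S\setminus A_0}\|^2\le\frac s{k-s}\|a_{A_0\setminus S}\|^2\le4\vartheta^2\|(a-b)_A\|^2 .$$
Combining these bounds gives
$$\|\Psi_k(a)-b\|\le(1-c\iota/4)\delta+(\log n)^C\vartheta\rho .$$

If $u=0$, the right side is below $1$. Then $b^\top\Psi_k(a)>0$, and the next iterate has $\delta\le\sqrt2$. Otherwise $\|\Psi_k(a)\|\ge u^\top a=1$. Rescaling is then the projection onto the unit ball, which does not increase the distance to $b$. So $\delta\le\sqrt2$ persists, and after the last round
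$$\delta\le2e^{-c\log^2n/4}+(\log n)^{C+2}\vartheta\rho\le\rho.\qquad∎$$

From now on we condition on such a $u$. Put
$$\beta^\star=b/(u^\top b),\qquad\tilde m(x)=m\{(u^\top b)x\},\qquad V_i=x_i^\top(\beta^\star-u).$$
Then $u^\top\beta^\star=1$, $\|\beta^\star-u\|\le2\rho$, and $m(b^\top x_i)=\tilde m(U_i+V_i)$.

By Chernoff's inequality, whp every retained bin has probability at least $h/(2\log^2n)$, and every discarded bin has probability at most $2h/\log^2n$. We condition on this too, so that $\mathbb P(u^\top X\notin\Omega)=o(1)$. Observations with $U_i\notin\Omega$ do not affect the refinement, and we set their scores and noise terms to zero.

Give $\mathcal F$ the Lebesgue $L^2$ inner product. By scaling, on each bin $I$,
$$\|f^{(j)}\|_{L^\infty(I)}\le Ch^{-j}\|f\|_{L^\infty(I)}\le Ch^{-j-1/2}\|f\|_{L^2(I)}\qquad(f\in\mathcal F).\tag{12}$$

Call a random element $\xi$ of a Euclidean space *$a$-diffuse* if
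$$\mathbb P(|\langle v,\xi\rangle|>a\|v\|)=O(p^{-4})\quad\text{uniformly over fixed }v .$$
The levels $a$ add under sums of boundedly many terms. A linear map of norm at most $\Lambda$ that is independent of $\xi$ multiplies the level by $\Lambda$. We say *diffuse* when $a\lesssim\lambda_0$.

Suppose that $\xi\in\mathbb R^S$ and $\phi\in\mathcal F$ are diffuse. A union bound over orthonormal bases, chosen bin by bin for $\mathcal F$, shows that whp
$$\|\xi\|\lesssim\sqrt s\,\lambda_0\le\rho,\qquad\|\phi\|_\infty\lesssim\lambda_0/\sqrt h\le\rho.\tag{13}$$

**Lemma 3.** *Whp, the design of a fresh batch has the following properties.*

(i) $\max_i|V_i|\lesssim\rho$, *and* $\|\mathbf Xv\|_N\le C\|v\|$ *for all $2K$-sparse $v$.*

(ii) *For all $f\in\mathcal F$, $j\le d$ and $r\in\mathbb R^N$, the fit $\Pi r$ is unique and*
$$\|f^{(j)}(U)\|_N\le Ch^{-j}\|f\|_{L^2},\qquad\|\Pi r\|_\infty\lesssim\|r\|_\infty,\qquad\|\Pi r\|_{L^2}\lesssim\|r\|_N .$$

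*Proof.* Part (i) follows from (C1) and (4).

For (ii), cut each retained bin $I$ into $\Lambda=\lceil\log^3n\rceil$ equal cells. Whp every such bin holds at least $Nh/(4\log^2n)$ points and, by (A2), every cell holds at most $2BNh/\Lambda$. Let $f$ be a nonzero polynomial of degree at most $d$. Remove the at most $3d$ cells at distance less than $h/\Lambda$ from the real part of one of its roots. At least half of the points of $I$ remain. Factoring $f$ shows that $|f|\ge(1+\Lambda)^{-d}\|f\|_{L^\infty(I)}$ at each of them. Thus
$$h\|f\|_{L^\infty(I)}^2\lesssim N^{-1}\sum_{U_i\in I}f(U_i)^2,\qquad N^{-1}\#\{i:U_i\in I\}\le2Bh .$$
Least squares acts separately on each bin and does not increase the sum of squares. These facts and (12) give (ii). ∎

Let $f^\star\in\mathcal F$ equal, on each retained bin, the Taylor polynomial of $\tilde m$ of degree $d$ at the midpoint. Let $\zeta_i^0=z_i-\mathbb E(z_i\mid x_i)$. For a design as in Lemma 3 we have $|V_i|\le h$, so Taylor's theorem gives
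$$z=f^\star(U)+Q(f^\star;\beta^\star,\dots,\beta^\star)+\zeta^0+R^0,\qquad\|R^0\|_\infty\le C(h^\alpha+\lambda_0).\tag{14}$$
The term $\lambda_0$ accounts for $\hat F-F$. Given the design, $\zeta^0/\sqrt N$ is $C\lambda_0$-diffuse by Hoeffding's inequality, since $N\ge cn$.

The entries of $Q$ in (14) are $\lesssim\rho$. Hence (12), (13) and Lemma 3 show that whp
$$\|f_0-f^\star\|_\infty\lesssim\rho,\qquad\sup_\Omega|f_0'-\tilde m'|\lesssim\vartheta.\tag{15}$$
We condition on such an $f_0$.

**Lemma 4.** *Whp, the matrix $H$ of a fresh batch satisfies $c\|v\|^2\le v^\top Hv\le C\|v\|^2$ for all $K$-sparse $v$.*

*Proof.* The upper bound follows from Lemma 3(i) and $\|f_0'\|_\infty\le C$.

The function $x\mapsto xf_0'(x)$ lies in $\mathcal F$, so $Wu=0$. It therefore suffices to bound
$$\|Wv\|^2=\min_{f\in\mathcal F}\|\tilde{\mathbf X}v-f(U)\|_N^2$$
from below for $2K$-sparse unit vectors $v\perp u$. We use the small-ball method (Koltchinskii and Mendelson, 2015).

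By (15) and (A3), $f_0'(u^\top X)=m'(T)+o(1)$ outside an event of probability $o(1)$. Apply Proposition 1(ii) with $\varphi=f/f_0'$, taken to be zero where $f_0'=0$. Uniformly in $v$ and $f$,
$$\mathbb P\{|f_0'(u^\top X)\,v^\top X-f(u^\top X)|\ge c^2/2\}\ge c/2 .$$
For a fixed support of $v$, the functions inside the absolute value lie in a linear space of dimension at most $2K+\dim\mathcal F$. The events therefore form a class of VC dimension $O(K+\dim\mathcal F)$.

The VC inequality (Vershynin, 2018, Section 8.3), the bounded differences inequality and a union bound over supports now apply. Whp, all empirical frequencies are within $C\{(K\log p+\dim\mathcal F)/N\}^{1/2}=o(1)$ of their probabilities. This proves the lower bound. ∎

### A.5 Proof of Theorem 2

Take $c_*,C_*$ from Lemma 1 for the constants of Lemma 4, and put $C_1=C_*+1$. Let
$$\gamma_t=\vartheta^{t/2}\rho+h^\alpha+\lambda_0\quad(t\ge0),\qquad\gamma_{-1}=\gamma_0 .$$
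Then $\gamma_t\le3\rho$, and $\vartheta\gamma_{t-2}\le\gamma_t$ for $t\ge1$. We show that the error of Refine$(t)$ is a diffuse term plus a remainder that shrinks with $t$.

**Claim.** For $0\le t\le t_*$, there are diffuse $\xi\in\mathbb R^S$ and $\phi\in\mathcal F$, depending only on the batches used by Refine$(t)$, such that whp
$$|\operatorname{supp}(\hat\beta)\cup S|\le K,\qquad\|\hat\beta-\beta^\star-\xi\|\lesssim\gamma_t,\qquad\|\hat f-f^\star-\phi\|_\infty\lesssim\gamma_{t-1}.$$

For $t=0$, take $\xi=0$ and $\phi=0$ and use (15). Now let $t\ge1$, and apply the claim to the $\alpha$ independent calls. Write
$$f-f^\star=\phi^0+\Delta^0,\qquad\beta^l-\beta^\star=\xi^l+\Delta^l\quad(1\le l\le d).$$
The calls are independent of the current batch. By (13) and (C1), whp
$$\|f-f^\star\|_\infty\lesssim\rho,\quad\|\mathbf X(\beta^l-u)\|_\infty\lesssim\rho,\quad\|\Delta^0\|_\infty\lesssim\gamma_{t-2},\quad\|\mathbf X\Delta^l\|_\infty\lesssim\gamma_{t-1}.\tag{16}$$
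If the current design violates Lemma 3 or Lemma 4, set $\xi=0$ and $\phi=0$. Otherwise, the diffuseness statements below are made conditionally on this design.

*Step 1: telescoping.* Change the arguments of $Q$ from their true values to their estimates one at a time. This gives the exact identity
$$Q(f;\beta^1,\dots,\beta^d)-Q(f^\star;\beta^\star,\dots,\beta^\star)=\tilde{\mathbf X}(\beta^1-\beta^\star)+\mathcal T(f-f^\star)+\sum_{l=1}^dD_l\mathbf X(\beta^l-\beta^\star).$$
Here $(\mathcal T\varphi)_i=\sum_{j=1}^d\varphi^{(j)}(U_i)V_i^j/j!$, and $D_l$ is diagonal with entries
$$(D_l)_{ii}=\sum_{j=l}^d\frac{f^{(j)}(U_i)}{j!}\,V_i^{j-l}\prod_{1\le l'<l}x_i^\top(\beta^{l'}-u)\ -\ f_0'(U_i)\,\mathbb 1(l=1).$$

Since $\rho/h=\vartheta$, Lemma 3 and (12) give
$$\|\mathcal T\varphi\|_N\lesssim\vartheta\|\varphi\|_{L^2},\qquad\|\mathcal T\varphi\|_\infty\lesssim\vartheta\|\varphi\|_\infty .$$
Under (16), $|f^{(j)}|\lesssim1+\rho h^{-j}$. Each term of $(D_l)_{ii}$ with $j\ge2$ is therefore $\lesssim\rho^{j-1}+\vartheta^j\lesssim\vartheta$. The only other term is $f'-f_0'$, which is $\lesssim\vartheta$ by (12), (15) and (16). So $\|D_l\|\lesssim\vartheta$ whp.

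Replace $D_l$ by zero whenever this bound fails. The resulting matrix depends only on the design and on calls $0,\dots,l-1$. It is therefore independent of $\xi^l$.

*Step 2: the two parts of the error.* Put
$$\zeta=\zeta^0-\mathcal T\phi^0-\sum_lD_l\mathbf X\xi^l,\qquad R=R^0-\mathcal T\Delta^0-\sum_lD_l\mathbf X\Delta^l .$$
By (14) and Step 1, whp
$$r=f^\star(U)-\tilde{\mathbf X}(\beta^1-\beta^\star)+\zeta+R.\tag{17}$$
By the independence just noted, every term of $\zeta/\sqrt N$ after the first has level $\lesssim\vartheta\lambda_0$. Hence $\zeta/\sqrt N$ is $C\lambda_0$-diffuse, with no logarithmic factor. By (16), whp
$$\|R\|_\infty\le C(h^\alpha+\lambda_0)+(\log n)^C\vartheta\gamma_{t-2}\lesssim\gamma_t.\tag{18}$$

*Step 3: the index.* We have $W^\top f^\star(U)=0$ and $u^\top\beta^\star=1$. So (17) gives $q=H(\beta^\star+\xi)+\nu+\eta$, where
$$\xi=H_{SS}^{-1}\frac{(W^\top\zeta)_S}{\sqrt N},\qquad\nu=\frac{W^\top\zeta}{\sqrt N}-H\xi,\qquad\eta=\frac{W^\top R}{\sqrt N}.$$
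Clearly $\nu_S=0$. Each $\nu_j$, and each $v^\top\xi$ with $\|v\|=1$, has the form $(Wv')^\top\zeta/\sqrt N$ for an $(s+1)$-sparse vector $v'$ determined by the design. Lemma 4 gives $\|Wv'\|\le C$. Hence $\xi$ is $C\lambda_0$-diffuse, and whp $\|\xi\|_\infty+\|\nu\|_\infty\le C\lambda_0$.

Since $|\beta_j^\star|\ge|b_j|$, the vectors $\beta^\circ=\beta^\star+\xi$ and $\nu$ meet the conditions of Lemma 1 when $C_0$ is large. Also $\|\eta\|_{(K)}\le\omega:=C\|R\|_\infty$. By (11) and (18),
$$s+\omega^2/\lambda^2\lesssim\vartheta^2\rho^2/\lambda_0^2,$$
which is below $K/C_*$ for large $n$. Lemma 1 now gives the support bound and $\|\hat\beta-\beta^\star-\xi\|\le C_*\omega\lesssim\gamma_t$.

*Step 4: the link.* By (17),
$$\hat f-f^\star=\Pi(\zeta-\tilde{\mathbf X}\xi^1)+\Pi(R-\tilde{\mathbf X}\Delta^1).$$
Let $\phi$ be the first term. It is diffuse by Lemma 3. By (16), (18) and Lemma 3, the second term has supremum norm $\lesssim\gamma_{t-1}$. This proves the claim.

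At $t=t_*$, we have $\vartheta^{(t_*-2)/2}\le n^{-1/2}\le\lambda_0$. Then (18) and (11) give
$$\omega\le C(h^\alpha+\lambda_0)\le C(\vartheta^2+C_0^{-1})\lambda\le c_*\lambda .$$
Lemma 1 yields $\hat S=S$. Algorithm 1 is called a bounded number of times, each time with $O(\log n)$ levels and at most $K\le n$ moves per level. All other steps take polynomial time. ∎

Corollary 1 follows because its sparsity condition gives $n^\varepsilon(s\log p/n)^{\alpha/2}\le n^{-1/2}$.

### A.6 Proof of Theorem 3

The notation in this subsection is local, and we write $s=s_n$. We hide a fast oscillation in both the link and one irrelevant predictor. Song, Zadik and Bruna (2021) used continuous learning with errors for periodic links. The splitting of a Gaussian vector in Step 3 is a standard device in lattice cryptography; see Brakerski and Döttling (2020).

Fix an integer $L>\max\{1/\varsigma,(\alpha+3)/\varepsilon\}$. Given a large $D$, put
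$$n=D^L,\qquad\tau=1/D,\qquad\ell=\tau\sqrt{s/n},\qquad a=\tau\ell^\alpha .$$
Note that $D<s=o(n)$.

*Step 1: a periodic function.* There is a 1-periodic, piecewise polynomial $C^\alpha$ function $\phi$ such that $\int_0^1\phi^j$ is the $j$th standard normal moment for $0\le j\le L$.

To construct it, take the $L+1$ Gauss–Hermite nodes, whose weights are positive and reproduce these moments. Let $\phi$ equal the nodes on consecutive arcs, joined by short monotone $C^\alpha$ polynomial transitions. The moment equations form a Vandermonde system in the lengths of the constant arcs. As the transitions shrink, its solution tends to the quadrature weights, so it is eventually positive. The equation for $j=0$ makes the total length one.

*Step 2: two models.* Call $\theta\in\mathbb R^s$ *regular* if all its entries lie in $[1/(2\sqrt s),\,3/(2\sqrt s)]$. Let $G\in\mathbb R^s$, $G'\in\mathbb R^{p-s-1}$, $Z$ and $e$ be independent and standard normal. For a phase $\Theta$, set
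$$X=(G,\ \tau\phi(\Theta)+Z,\ G'),\qquad Y=\theta^\top G+a\phi(\Theta)+e.\tag{19}$$

First let $\Theta=\theta^\top G/\ell$. Then (19) is a SIM with support $\{1,\dots,s\}$ and $b_{\min}\ge1/(3\sqrt s)$. Indeed,
$$Y=\chi(T)+e,\qquad\chi(x)=\|\theta\|x+a\phi(\|\theta\|x/\ell).$$
For large $D$, $\chi'\in[1/4,2]$ and $|\chi^{(j)}|\le1$ for $2\le j\le\alpha$. The rank link is $m(x)=\mathbb E\,\Phi[\{\chi(x)-\chi(T)\}/\sqrt2]$, where $\Phi$ is the normal distribution function, so (A3) holds. Since $|\tau\phi|\le1$, the density of $X$ is at most three times that of $N(0,\operatorname{diag}(I_s,2,I))$. This gives (A2) and (C1).

Next let $\Theta$ be uniform and independent of everything else. Expand the density of $(\tau x+Z,\ ax+e)$ in $x$ to order $L$. The remainder has $L^1$ norm $O(\tau^{L+1}|x|^{L+1})$. By Step 1, replacing $\phi(\Theta)$ by a standard normal variable therefore changes the law of $n$ observations by $O(n\tau^{L+1})=o(1)$ in total variation. After this replacement, $X$ is Gaussian and
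$$Y=\theta^\top G+\frac{a\tau}{1+\tau^2}X_{s+1}+\tilde e,$$
where $\tilde e$ is independent of $X$ and normal with variance in $[1,2]$. This model satisfies (A2), (A3) and (C1), and its support is $\{1,\dots,s+1\}$. Its first $s$ normalized coefficients are at least $1/(4\sqrt s)$. The last is at least
$$a\tau/4=\tau^{\alpha+2}(s/n)^{\alpha/2}/4\ge n^{-\varepsilon}(s/n)^{\alpha/2}.$$
Both models thus belong to the class in the theorem.

*Step 3: the reduction.* Take $n$ pairs from (H), and put $\sigma^2=1/(10n\ell^2)=D^2/(10s)$. Draw $R$ distributed as the norm of an $N(0,\sigma^2I_s)$ vector. With probability $1-o(1)$, $R^2\ge D$.

Append $s-D$ independent standard normal coordinates to each input vector. Add $\sqrt{R^2-D}$ times the first new coordinate to its phase. Then apply one common Haar rotation to all the vectors.

Up to total variation $o(1)$, this produces a standard normal $n\times s$ matrix $\mathbf G$ and a phase vector $t$. In the structured case, $t$ equals $\mathbf G\omega$ plus $N(0,n^{-2}I_n)$ noise modulo one, where $\omega\sim N(0,\sigma^2I_s)$ is independent of $\mathbf G$. In the other case $t$ is uniform, and we introduce an independent $\omega$ with this law for the analysis.

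With probability $1-o(1)$, $\|\mathbf G\|_{\rm op}\le3\sqrt n$. Then $nI+\mathbf G^\top\mathbf G\preceq10nI$, and so
$$\Gamma=\begin{pmatrix}I_s/n&0\\0&I_n\end{pmatrix}-\frac1{10n}\begin{pmatrix}I_s\\-\mathbf G\end{pmatrix}\begin{pmatrix}I_s\\-\mathbf G\end{pmatrix}^{\!\top}\succeq0 .$$
Draw $(\theta',e')$ from the normal law with mean $(s^{-1/2}\mathbf 1,0)$ and covariance $\Gamma$. Compute
$$y^0=\mathbf G\theta'+e',\qquad\Theta=t+\mathbf G\theta'/\ell\pmod1 .$$
Give the selector the data $x_i=(\mathbf G_i,\ \tau\phi(\Theta_i)+Z_i,\ G_i')$ and $y_i=y_i^0+a\phi(\Theta_i)$, with fresh $Z_i$ and $G_i'$. None of these steps uses $\omega$.

For the analysis, put $\theta=\theta'+\ell\omega$ and $e=e'-\ell\mathbf G\omega$. By the choice of $\Gamma$, given $\mathbf G$ these vectors are independent, with laws $N(s^{-1/2}\mathbf 1,I_s/n)$ and $N(0,I_n)$. Moreover, $y^0=\mathbf G\theta+e$. Since $\varsigma<1$, the vector $\theta$ is regular with probability $1-o(1)$.

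In the uniform case, $\Theta$ is uniform and independent of $(\mathbf G,\theta,e)$. In the structured case, $\Theta$ equals $\mathbf G\theta/\ell$ plus the independent phase noise. That noise shifts the standard normal vector $(Z,e)\in\mathbb R^{2n}$ by a vector of expected norm $O(n^{-1/2})$, which costs $o(1)$ in total variation.

Up to total variation $o(1)$, the data therefore follow the first model of Step 2 in the structured case and the second in the uniform case, with a random regular $\theta$. If the selector succeeded with probability $2/3$ in both, checking whether $s+1\in\hat S$ would have advantage $1/3-o(1)$. This contradicts (H). ∎
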